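# The Price of Continuation Noise: Minimax Rollout Complexity of Sparse Credit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In a long interaction, only a few model calls may affect the outcome, and later randomness obscures which ones. We determine how many rollouts it takes to estimate the policy gradient when these calls are not known in advance. An episode has $H$ steps, a reward in $[0,1]$, and per-call scores of norm at most one. Rollouts may restart from any visited state. Suppose that, in expectation, at most $k$ calls and $K$ environment steps can change the expected reward. Up to factors polylogarithmic in $H/\epsilon$, the worst-case number of rollouts needed for Euclidean error $\epsilon$ is

$$
\frac1{\epsilon^2}\min\Big\{H,\ k(k+K),\ \frac{k^3}{\epsilon^2}\Big\}.
$$

At long horizons, the cost is therefore $k^2/\epsilon^2$ with deterministic tools and $k^3/\epsilon^4$ with unrestricted continuation noise. The upper bounds need no critic, local label, or list of candidate calls. The lower bound covers every adaptive restart strategy, and it holds even for deciding the sign of a scalar gradient.

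## 1 Introduction

A trajectory-level policy gradient gives every call the same outcome reward. Its worst-case cost for error $\epsilon$ grows as $H/\epsilon^2$ rollouts, although most calls may contribute only noise. If the $k$ calls that matter were marked, $O(k/\epsilon^2)$ rollouts would suffice. Finding those calls also takes rollouts.

Critical-State RL, introduced by Chen et al. [1], identifies the obstacle: reward variation mixes the effect of the current action with continuation noise. Their nested-sampling diagnostic separates the two at candidate calls supplied by the task designer. This leaves a basic question open. Without supplied candidates or labels, how much of the saving from local credit remains after paying for localization?

We answer this question up to logarithmic factors, jointly in the horizon, the number of trainable calls, the number of noisy environment steps, and the accuracy. Throughout, rewards and scores are bounded, and visited states can be restored exactly.

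**Contributions.**

- **A minimax law for sparse credit.** The rollout complexity is $\epsilon^{-2}\min\{H,k(k+K),k^3/\epsilon^2\}$ up to logarithms (Theorem 1). At long horizons, continuation noise changes the exponents of both $k$ and $\epsilon$.
- **Estimators that attain it.** Two resampling bisections cover sparse and unrestricted noise. They account for value changes that later steps cancel (§3).
- **A lower bound against adaptive branching.** No restart strategy improves the rate by more than logarithmic factors (§4).
- **A threshold for approximate sparsity.** Under unrestricted noise, a bound on the summed $p$-th powers of the absolute advantages gives polylogarithmic horizon dependence for each fixed $p<1$. This fails at $p=1$ (§5).

## 2 Related work

**Local credit at critical states.** Chen et al. [1] bounded the error of ranking given candidates and computed the variance that shared credit adds. Pernot and Retault [3] showed that routine turns contribute noise but no expected gradient, and that a perfect critic removes this noise. Samanta et al. [4] proved gains for conservative policy iteration given an oracle for improvable states. Li [6] related action variance at one state to the cost of discovering a good action there. Our bounds include the cost of locating the states. Zhang's survey [5] asked when fine-grained credit justifies its compute and conjectured that longer trajectories favor it. Theorem 1 gives the worst-case crossover for gradient estimation.

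**Branching and bisection.** VinePPO estimated intermediate values by additional rollouts [7]. OmegaPRM located a first error by binary search [8], and Pivotal Token Search recursively subdivided a response [9]. Bisection of one fixed trajectory can miss changes that cancel. Paczolay et al. [10] proved lower bounds for policy optimization in gradient-oracle models. Ours concern rollouts that reveal states and actions and allow restarts. We know of no earlier minimax rate for this problem.

**Techniques.** The particle systems resemble go-with-the-winners algorithms [11], and their normalization resembles Bernoulli races [12]. Choosing precision at random follows Levin's work-investment idea [13]. Algorithm 2 rests on a discrete form of Tanaka's identity. The lower bound uses moment matching by polynomial duality [14], Poisson perturbation [15], and effective conductance on trees [16].

## 3 Bisection with resampling

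### 3.1 Setting and main result

An episode is a Markov chain $X_0,\dots,X_H$, where $X_0$ is fixed and $X_t$ records the whole history. Its reward is $R=R(X_H)\in[0,1]$. The state $X_{t-1}$ determines whether step $t$ is a model call or an environment step. A call has a score $g_t=\nabla_\theta\log\pi_\theta(a_t\mid X_{t-1})$ with $\|g_t\|\le1$ and $\mathbb E[g_t\mid X_{t-1}]=0$. Environment steps have $g_t=0$. Define

$$
M(x)=\mathbb E[R\mid x],\qquad \Delta_t=M(X_t)-M(X_{t-1}),\qquad V_t=\mathbb E[\Delta_t^2\mid X_{t-1}].
$$

At a call, $\Delta_t$ is the advantage, and $V_t$ is the action-dependent variance of [1] with the terminal reward as label. A call with $V_t>0$ is *trainable*. An environment step with $V_t>0$ is *noisy*. The policy gradient [2] is

$$
\mu=\mathbb E\Big[R\sum_tg_t\Big]=\mathbb E\sum_tg_t\Delta_t .
$$

A *rollout* starts from $X_0$ or any previously returned state. It returns a fresh continuation with its states, scores, and reward.

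Consider all tasks with at most $k$ trainable calls and $K$ noisy steps per episode in expectation. Let $N^*$ be the smallest rollout budget with which some algorithm achieves $\|\hat\mu-\mu\|\le\epsilon$ with probability at least $2/3$ on every such task. The algorithm knows $H,k,K,\epsilon$. The positions of the relevant steps are unknown and may depend on the history.

**Theorem 1 (Minimax rollout complexity).** *Let $1\le k\le H$, $0\le K\le H$, $0<\epsilon\le1/10$, and $L=\log(H/\epsilon)$. There are absolute constants $c_0,C_0>0$ such that*

$$
c_0L^{-9}\,\frac{\Gamma}{\epsilon^2}\le N^*\le C_0L^{10}\,\frac{\Gamma}{\epsilon^2},
\qquad \Gamma=\min\Big\{H,\ k(k+K),\ \frac{k^3}{\epsilon^2}\Big\}.
$$

*The upper bound holds in every parameter dimension. The lower bound holds for a scalar parameter, even for distinguishing $\mu\ge2\epsilon$ from $\mu\le-2\epsilon$.*

**Table 1.** Regimes of Theorem 1, up to logarithmic factors.

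| Continuation noise | Rollouts |
|---|---|
| Deterministic tools, $K=0$ | $\min\{H,k^2\}/\epsilon^2$ |
| Intermediate, $k\le K\le k^2/\epsilon^2$ | $\min\{H,kK\}/\epsilon^2$ |
| Unrestricted, $K=H$ | $\min\{H/\epsilon^2,\ k^3/\epsilon^4\}$ |

### 3.2 Core operation: a race at the midpoint

**Equal endpoint values can conceal a trainable call.** Suppose a call raises the value by $\delta$. The next step can undo this with probability $1-O(\delta)$ and make a large jump otherwise. Most trajectories then show no net change. An estimator must use the rare visible trajectories to regenerate the invisible ones at the correct frequency.

Pad the horizon with deterministic steps to $2^d$, where $d=\max\{1,\lceil\log_2H\rceil\}$. A *particle* $(I,y)$ consists of a dyadic time interval $I$ and a state $y$ at its right endpoint. We write $I_1,I_2$ for the halves of $I$ and $z$ for the midpoint state in the history of $y$. Particles split recursively into children on the halves. A particle on a single step is a *leaf*.

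A *race* repeats independent trials from $z$. Each trial draws a fresh endpoint state $y'$, emits at most two children, and may signal a stop. The race includes the first trial that stops. In both algorithms, the probability of stopping equals the frequency with which races start at $z$. The two cancel, so neither needs to be known.

### 3.3 Few noisy steps

Let $D_I$ be the change in $M$ across $I$. Each endpoint state carries a weight $w_I\in[0,1]$ that approximates $D_I^2$. A coin of bias $w_I$ can be flipped cheaply without computing $w_I$ (App. A.2). Write $w,w_1,w_2$ for the weights of $I,I_1,I_2$, and set

$$
A=21d,\qquad \eta=\frac1{12d},\qquad \Lambda=(128A/\eta)^2 .
$$

Call $y$ *near* if $w\le\Lambda w_1$ and *far* otherwise.

**Algorithm 1. Bisection guided by squared value changes.**

1. **Start.** Draw an episode. With probability equal to its weight, create a particle on the whole horizon. Apply steps 2 and 3 to every non-leaf particle.
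2. **Pass far particles right.** If $y$ is far, emit zero, one, or two copies of $(I_2,y)$, with mean $w_2/w$.
3. **Race.** If $\mathrm{Trigger}(y)$ succeeds, run a race. A trial draws $y'$, with weights $w',w_2'$, and does the following.
   - With probability $w_1$, emit $(I_1,z)$.
   - With probability $w_2'$, test whether $y'$ is near, and emit $(I_2,y')$ if so.
   - With probability $w'$, run $\mathrm{Trigger}(y')$, and stop if it succeeds.
4. **Output.** Sum $g_t\hat\Delta/w$ over the leaves. Here $w$ is the leaf's weight, and $\hat\Delta$ is the difference of reward means from $\lceil1/w\rceil$ fresh rollouts at each end of its step.

$\mathrm{Trigger}(y)$ succeeds whenever $y$ is near. If $y$ is far, it runs $\mathrm{Probe}(y)$ with probability $\eta$ and otherwise fails.

$\mathrm{Probe}(y)$ applies steps 2 and 3 recursively to a private copy of $(I_2,y)$. At each resulting leaf it holds a *duel*, which alternates two flips:

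- a coin of bias $q=\min\{1,\Lambda w_1\}$;
- a coin whose bias is the weight of a fresh redraw of the leaf's step.

The duel ends at the first heads and is won if that came from the $q$-coin. The probe succeeds if any duel is won.

**Probes decide when precision is worth its cost.** Checking every large value change for a tiny preceding change would be too expensive. Such a check is needed only when the right half is likely to cancel the tiny change. A probe allocates precision according to the number of value-changing steps in that half.

### 3.4 Unrestricted continuation noise

When almost every step changes the value, the search must stop at a finite resolution $\gamma\in(0,1/2]$. We track crossings of a random level, which keeps the resulting bias small.

Let $\mathrm{Est}(x,u)$ be a rollout estimate of $M(x)$ with tolerance $u$. Each state carries a stored label $\hat M(x)=\mathrm{Est}(x,\gamma)$. Let $j(t)$ be the depth of the largest dyadic interval ending at $t$, with the whole horizon at depth zero. Set $m_t=5\gamma j(t)$ and $\eta'=1/(2d+1)$.

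Given a level $c$, a direction $s\in\{\pm1\}$, and a state $y$ at time $t$, $\mathrm{Coin}(y,s)$ draws $U$ uniformly from $[0,1]$. Using a fresh estimate, it shows heads if

$$
s\big(\mathrm{Est}(y,\gamma+\eta'U)-c\big)>m_t+U .
$$

**Algorithm 2. Bisection guided by level crossings.**

1. **Start.** Draw $c$ uniformly from $[0,1]$. Set $s=1$ if $\hat M(X_0)\le c$ and $s=-1$ otherwise. Draw an episode $y$. If $\mathrm{Coin}(y,s)$ shows heads, create a particle on the whole horizon with direction $s$.
2. **Keep or race.** Consider a non-leaf particle $(I,y,s)$ ending at time $t$. If $s(\hat M(z)-c)\le m_t+3\gamma$, emit $(I_2,y,s)$. Otherwise run a race. A trial draws $y'$ and does the following.
   - Emit $(I_1,z,s)$ if $\mathrm{Coin}(z,s)$ shows heads.
   - Emit $(I_2,y',-s)$ if $\mathrm{Coin}(y',-s)$ shows heads.
   - Stop if $\mathrm{Coin}(y',s)$ shows heads.
3. **Output.** Accept a leaf if $s(\hat M(y)-c)>(5d+3)\gamma$. Sum $s\tau g_t$ over accepted leaves, where $\tau$ counts flips of $\mathrm{Coin}(y,s)$ up to and including the first heads.

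## 4 How continuation noise hides trainable calls

An informal count explains the rate. Give each of $k$ hidden calls an advantage of size $\delta\approx\epsilon/k$, and divide the episode into $J\ge k$ blocks separated by noisy steps. Checking one block costs about $\delta^{-2}$ rollouts, and a fraction $k/J$ of the blocks contain a trainable call. Finding one therefore costs $kJ/\epsilon^2$. Bounded rewards permit only about $\delta^{-2}$ noisy steps of size $\delta$, so the cost saturates at $k^3/\epsilon^4$.

A proof must also exclude pooling weak evidence across blocks and steering the sampled actions through repeated restarts. Appendix B does so for every adaptively grown rollout tree.

## 5 Approximately sparse credit

A language model may have a small nonzero advantage at almost every call. The result extends to this case under unrestricted noise.

**Corollary 1 (Decaying advantages).** *Let $0<\epsilon\le1/10$ and $\beta\ge1$. Replace the bounds $k$ and $K$ by the single condition $\mathbb E\sum_{\text{calls }t}|\Delta_t|^p\le\beta$.*

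1. *For fixed $0<p<1$, the minimax rollout complexity is $\min\{H/\epsilon^2,\,k_p^3/\epsilon^4\}$ up to factors $L^{O_p(1)}$, where $k_p=(\beta/\epsilon^p)^{1/(1-p)}$.*
2. *For $p=1$, it is $H/\epsilon^2$ up to factors $L^{O(1)}$, provided $\epsilon L$ is below an absolute constant.*

## 6 Discussion

**When localization pays for itself.** With deterministic tools, restarts improve the worst-case rate of trajectory-level credit when $k$ is below $\sqrt H$, up to logarithms. With unrestricted noise, the threshold falls to $(\epsilon^2H)^{1/3}$. At long horizons, a correct list of trainable calls saves a factor of about $k$ in the first setting and $k^2/\epsilon^2$ in the second. Task-defined candidates, as used in [1], are thus most valuable when tools or simulated users are noisy.

## 7 Limitations

The results concern one gradient estimate rather than a complete training run. They count rollouts, each of which may take $H$ steps, and require exact restoration of visited states. The logarithmic factors are large, and the algorithms have not been tested empirically. The hard tasks give no visible clue about which calls matter, so a learned critic or judge may do better on structured tasks. The intermediate rate counts every environment step with nonzero value variance, however small.

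## 8 Conclusion

With bounded rewards and scores and exact restarts, the worst-case cost of sparse credit assignment is $\epsilon^{-2}\min\{H,k(k+K),k^3/\epsilon^2\}$ up to logarithms. Continuation noise does not restore polynomial dependence on the horizon. At long horizons it instead raises the cost from quadratic to quartic in $1/\epsilon$.

## References

[1] Z. Chen, W. Zhao, Z. Cen, et al. Critical-State RL: Diagnosing trainable states for multi-turn tool use. arXiv:2609.24985, 2026.

[2] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

[3] Y. Pernot and V. Retault. Drowning in routine: Signal dilution in multi-turn agent training. arXiv:2606.22164, 2026.

[4] A. Samanta et al. Credit assignment with resets in language model reasoning. arXiv:2605.25507, 2026.

[5] C. Zhang. From reasoning to agentic: Credit assignment in reinforcement learning for large language models. arXiv:2604.09459, 2026.

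[6] Y. Li. The variance of thought: Policy variance, critical forks, and local credit assignment. arXiv:2608.22467, 2026.

[7] A. Kazemnejad et al. VinePPO. arXiv:2410.01679, 2024.

[8] L. Luo et al. Improve mathematical reasoning in language models by automated process supervision. arXiv:2406.06592, 2024.

[9] M. Abdin et al. Phi-4 technical report. arXiv:2412.08905, 2024.

[10] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

[11] D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

[12] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[13] L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

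[15] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[16] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[17] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

---

**Appendix roadmap.** Appendix A proves the upper bound in Theorem 1. Appendix B proves the lower bound and Corollary 1.

## A Core analysis

### A.1 Estimates, budgets, and races

The scores are martingale differences, so $\mathbb E\|R\sum_tg_t\|^2\le H$. Averaging $\bar n=\lceil3H/\epsilon^2\rceil$ episodes attains the first term of Theorem 1. We may therefore restrict attention to budgets of at most $\bar n$.

**Estimates.** Set $\ell=\log(10\bar n)$, and let $\mathrm{Est}(x,u)$ average $\lceil\ell/u^2\rceil$ rewards from $x$. In the analysis, we project each such estimate onto $[M(x)-u,M(x)+u]$. By Hoeffding's inequality, the actual and projected executions agree until the budget is exhausted, except with probability $2\bar ne^{-2\ell}\le0.02$. The final means in step 4 of Algorithm 1 are not projected.

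Stored labels and weights are generated when needed, but we regard them as part of the state. They do not affect later transitions. Given their states, particles evolve independently.

**Budgets.** We *charge* each coin flip or estimate the smaller of its cost and $\bar n$. An execution whose total charge is below a budget $n\le\bar n$ stays within that budget.

Suppose one run has bias at most $\epsilon/2$, second moment at most $\sigma^2$ with $\sigma\ge1$, and expected charge at most $C$. Average $\lceil40\sigma^2/\epsilon^2\rceil$ runs, and abort at ten times the bound on their expected charge. By Chebyshev's and Markov's inequalities, this succeeds with probability at least $0.78$, using

$$
O(C\sigma^2/\epsilon^2)\ \text{rollouts.}\tag{1}
$$

**Intensities.** Particles on an interval ending at $t$ have *intensity* $\psi$ if $\mathbb E\sum_{\text{particles}}f(y)=\mathbb E[\psi(X_t)f(X_t)]$ for all $f\ge0$. If trials stop with probability $p>0$, Wald's identity multiplies the expected contribution of one trial by $1/p$. Hence:

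> **Race identity.** If races start at $z$ with intensity equal to their stopping probability, their total expected emissions and charge equal those of one trial at $z$.

Call a splitting rule *balanced* if every particle satisfies three conditions:

- It emits at most two children directly.
- Independently of these, it starts at most one race, which has at most two children in expectation when run.
- Its total expected number of children is at most $1+1/d$.

**Lemma 1 (Balanced rules produce small clusters).** *Start a balanced rule from any particle. The expected number of descendants at each depth is at most $e$. If $N$ is the number of leaves, then for every $f\ge0$,*

$$
\mathbb E\Big[N\sum_{\text{leaves}}f\Big]\le A\,\mathbb E\sum_{\text{leaves}}f,\qquad A=21d .
$$

*Proof.* The first claim follows from $(1+1/d)^d\le e$.

In a race, let $\nu_i$ be the number of children from trial $i$, and let $f_i$ be their total $f$-value. For $i<i'$, the expected contribution of $\nu_if_{i'}+\nu_{i'}f_i$ is at most $2(1-p)^{i'-2}\,\mathbb E\nu_1\,\mathbb Ef_1$. Summing over $i<i'$ gives $2(\mathbb E\nu_1/p)(\mathbb Ef_1/p)\le4\,\mathbb Ef_1/p$.

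Each race child also has at most one sibling in its own trial and two direct siblings. Each direct child has at most three siblings in expectation. Thus the total number $\nu$ of children satisfies

$$
\mathbb E\Big[(\nu-1)\sum_{\text{children}}f\Big]\le7\,\mathbb E\sum_{\text{children}}f .
$$

Let $A_j$ be the best constant in the lemma for particles $j$ levels above the leaves. Separate pairs of leaves below the same child from pairs below different children. Applying the last display to a child's expected leaf sum gives $A_j\le A_{j-1}+7e$. Since $A_0=1$, we obtain $A_d\le21d$. ∎

For vectors $v$ produced at the leaves, Cauchy–Schwarz now gives

$$
\mathbb E\Big\|\sum v\Big\|^2\le A\,\mathbb E\sum\|v\|^2.\tag{2}
$$

### A.2 The upper bound with few noisy steps

**Weights.** For $i=0,1,\dots$, estimate both endpoint values of $I$ with tolerance $\eta2^{-i}/8$, and call the difference $\hat D_i$. At the first $i$ with $|\hat D_i|\ge2^{-i}$, set $w_I=\min\{1,\hat D_i^2\}$. If there is no such $i$, set $w_I=0$. Then

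$$
(1+\eta)^{-1}D_I^2\le w_I\le(1+\eta)D_I^2 .\tag{3}
$$

Passing stage $i$ without stopping certifies $w_I\le4^{1-i}$. For $0<u\le1$, we can therefore decide whether $w_I\ge u$, and read $w_I$ if so, at cost $O(\ell\eta^{-2}/\max\{u,w_I\})$.

Taking $u=U$ or $u=U/\Lambda$, with $U$ uniform, implements the weight coins and the $q$-coin. Each has expected charge $O(\Lambda\ell^2/\eta^2)$. Reading $w$ and $w_1$ in parallel decides nearness at cost $O(\Lambda\ell\eta^{-2}/\max\{w,w_1\})$. By (3), $\max\{w,w_1\}\ge w_2/16$.

Fix a midpoint state $z$ and condition on it. Write $a=D_{I_1}$ and $b=D_{I_2}$, so that $a$ is fixed and $\mathbb Eb=0$. Let $\mathcal N$ be the near event. On its complement, $|a|\le2|a+b|/\sqrt\Lambda\le\eta|a+b|/4$. Hence

$$
(1+\eta)^{-3}\le w_2/w\le(1+\eta)^3\le2\qquad\text{on }\mathcal N^c.\tag{4}
$$

The next lemma bounds the amount by which near particles fall short of the children they must generate.

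**Lemma 2 (Cancellation requires activity).** *Suppose $w_1>0$, and set $\Theta=\mathbb E\sum_{t\in I_2}\min\{V_t,q\}$. Then*

$$
a^2+\mathbb E[b^2\mathbf 1_{\mathcal N}]\le\mathbb E[(a+b)^2\mathbf 1_{\mathcal N}]+16\,\Theta/\sqrt\Lambda .
$$

*Proof.* We must bound $a^2\Pr(\mathcal N^c)-2a\,\mathbb E[b\mathbf 1_{\mathcal N}]$. If $\Lambda w_1\ge1$, then $\mathcal N$ is certain and this quantity is zero.

Otherwise $q=\Lambda w_1$ and $a^2\le2q/\Lambda$. By (3) and $\Lambda\ge64$, we have $|b|\le2\sqrt q$ on $\mathcal N$ and $|b|>\sqrt q/2$ on $\mathcal N^c$. Define

$$
\tilde b=\sum_{t\in I_2}\Delta_t\mathbf 1\{V_t\le q\}.
$$

Since $V_t$ is predictable, $\mathbb E\tilde b=0$ and $\mathbb E\tilde b^2\le\Theta$. A union bound gives $\Pr(b\ne\tilde b)\le\Theta/q$.

Let $\mathcal G=\mathcal N\cap\{b=\tilde b\}$. Outside $\mathcal G$, either $b\ne\tilde b$ or $|\tilde b|>\sqrt q/2$. Thus $\Pr(\mathcal G^c)\le5\Theta/q$, and

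$$
|\mathbb E[b\mathbf 1_{\mathcal N}]|\le|\mathbb E[\tilde b\mathbf 1_{\mathcal G^c}]|+2\sqrt q\,\Pr(b\ne\tilde b)\le5\Theta/\sqrt q .
$$

The required quantity is at most $10\Theta/\Lambda+10\sqrt2\,\Theta/\sqrt\Lambda\le16\Theta/\sqrt\Lambda$. ∎

**Proposition 1 (Sparse-noise estimator).** *With projected estimates, one run of Algorithm 1 has mean $\mu$, second moment at most $3Ak$, and expected charge $O(d^7\ell^2(k+K))$.*

*Proof.* We first prove two claims together by induction on interval length, from any starting state. The rule is balanced, and particles of intensity $w_I$ produce descendants of intensity $w_{I'}$ on every dyadic subinterval $I'$.

*Balance.* A trigger cannot succeed when $w_1=0$. So fix $z$ with $w_1>0$. For any $y$ with $w_2>0$, near or far, let $\pi(y)$ be the success probability of $\mathrm{Probe}(y)$.

Let $v_t$ be the conditional mean weight of step $t$ given $X_{t-1}$, so that $v_t\ge V_t/2$. A duel at that step is won with probability at least $q/(q+v_t)$. By the inductive intensity claim, probes started with intensity $w_2$ win an expected number of duels of at least

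$$
\mathbb E\sum_{t\in I_2}\frac{v_tq}{v_t+q}\ge\frac\Theta4 .
$$

For one probe, let $Z$ count the wins. Lemma 1 applies on $I_2$ and gives $\mathbb EZ^2\le A\,\mathbb EZ$, so $\Pr(Z>0)\ge\mathbb EZ/A$. Consequently $\mathbb E[w_2\pi]\ge\Theta/(4A)$.

A trial emits $S=w_1+\mathbb E[w_2\mathbf 1_{\mathcal N}]$ children on average. By (4), its stopping probability satisfies

$$
p=\mathbb E[w\mathbf 1_{\mathcal N}]+\eta\,\mathbb E[w\pi\mathbf 1_{\mathcal N^c}]
\ge\mathbb E[w\mathbf 1_{\mathcal N}]+\frac{\eta\Theta}{8A}-\frac{\eta S}2 .
$$

Since $16/\sqrt\Lambda=\eta/(8A)$, Lemma 2 and (3) give

$$
S\le(1+\eta)^2\Big(\mathbb E[w\mathbf 1_{\mathcal N}]+\frac{\eta\Theta}{8A}\Big)\le(1+\eta)^2\Big(p+\frac{\eta S}2\Big).
$$

Hence $p\ge(1-3\eta)S>0$, and a race has at most $1+4\eta$ children on average. A far particle has at most $(1+\eta)^3+\eta(1+4\eta)\le1+6\eta$ children on average. Both bounds are below $1+1/d$, so the rule is balanced.

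*Intensity.* When $w_1>0$, races start at $z$ with intensity exactly $p$. The race identity gives intensity $w_1$ on the left and $w_2\mathbf 1_{\mathcal N}$ on the right. Step 2 supplies $w_2\mathbf 1_{\mathcal N^c}$. When $w_1=0$, the near event forces $a=b=0$, so step 2 alone supplies $w_2$. This completes the induction.

*Moments.* A step has positive weight exactly when $\Delta_t\ne0$. The output therefore has mean $\mathbb E\sum_tg_t\Delta_t=\mu$. Given a leaf, $\mathbb E\hat\Delta^2\le\Delta_t^2+w/2\le3w$. By (2), the second moment is at most

$$
3A\,\mathbb E\sum_t\|g_t\|^2\mathbf 1\{\Delta_t\ne0\}\le3Ak .
$$

*Charge.* Let $\kappa$ be a sufficiently large constant multiple of $\Lambda\ell^2/\eta^2$. For a state $x$ at the left endpoint of $I$, let $N_I(x)$ be the expected number of $t\in I$ with $V_t>0$. Let $C_I(x)$ be the expected charge of recursively splitting particles of intensity $w_I$, excluding step 4. It has four parts.

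- The initial nearness test costs at most $\kappa\Pr(w>0\mid x)\le\kappa N_I(x)$.
- The children cost $C_{I_1}(x)+\mathbb E[C_{I_2}(z)\mid x]$.
- Races cost one trial for each $z$ with $w_1>0$. Excluding probes, this is at most $\kappa N_I(x)$.
- Probes arise from the initial trigger and from that one trial. By (4), their total intensity is at most $4\eta w_2$. A duel lasts at most $1/v_t$ rounds on average, while leaves occur with conditional intensity $v_t$. Probes therefore cost at most $4\eta\,\mathbb E[C_{I_2}(z)+\kappa N_{I_2}(z)\mid x]$.

We have $N_I(x)=N_{I_1}(x)+\mathbb E[N_{I_2}(z)\mid x]$. Hence $C_I\le c_jN_I$ for intervals of length $2^j$, where $c_0=0$ and $c_j=(1+4\eta)c_{j-1}+3\kappa$. This gives $c_d=O(d\kappa)=O(d^7\ell^2)$. Step 1 costs at most $\kappa$, and step 4 costs at most $4(k+K)$ in expectation. ∎

By (1), Algorithm 1 uses $O(L^{10}k(k+K)/\epsilon^2)$ rollouts.

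### A.3 The upper bound with unrestricted noise

**Proposition 2 (Level-crossing estimator).** *On every task, with projected estimates, one run of Algorithm 2 has expected charge $O(d^2\ell/\gamma^2)$. Its output $Z$ satisfies*

$$
\|\mathbb EZ-\mu\|\le\mathbb E\sum_{\text{calls }t}\min\{|\Delta_t|,14d\gamma\},
$$

$$
\mathbb E\|Z\|^2\le4A\log(1/\gamma)\,\mathbb E\sum_{\text{calls }t}\mathbf 1\{|\Delta_t|>2\gamma\}.
$$

*Proof.* Fix $c$, and let $h(y,s)$ be the heads probability of $\mathrm{Coin}(y,s)$. For $y$ at time $t$,

$$
\frac{(s(M(y)-c)-m_t-\gamma)_+}{1+\eta'}\le h(y,s)\le\frac{(s(M(y)-c)-m_t+\gamma)_+}{1-\eta'}.\tag{5}
$$

Integrating over $U$ shows that a flip has expected cost $O(d\ell/\gamma)$.

*Balance.* Let $m$ be the margin at the right endpoint of a non-leaf interval. The margin at its midpoint is at least $m+5\gamma$. Write $Y=s(M(z)-c)$ and $Y'=s(M(y')-c)$, so that $\mathbb E[Y'\mid z]=Y$.

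A race occurs only when $Y>m+2\gamma$. In that case,

$$
Q:=\mathbb E(Y'-m-\gamma)_+=(Y-m-\gamma)+\mathbb E(m+\gamma-Y')_+\ge\gamma .
$$

By (5), a trial stops with probability at least $Q/(1+\eta')$ and emits at most $Q/(1-\eta')$ children on average. A race thus has at most $(1+\eta')/(1-\eta')=1+1/d$ children and $2/\gamma$ trials on average. The rule is balanced.

*Intensity.* Along an episode, assign the root interval the direction from step 1. Left halves inherit their parent's direction. Right halves reverse it exactly when the race condition holds. The resulting direction $s_I$ is determined by $c$ and the state at the left endpoint of $I$.

We claim that particles on $I$ have direction $s_I$ and intensity $h(y,s_I)$. This holds at the root. In the race case, races start with intensity $\mathbb E[h(y',s)\mid z]$, so the race identity proves the claim for both halves. In the other case, the right half inherits the particle. Also $Y\le m+4\gamma$, so $h(z,s)=0$ by (5), as required for the left half.

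The same induction shows that the left endpoint state $x$ of every interval satisfies

$$
s_I(M(x)-c)\le5d\gamma .\tag{6}
$$

Indeed, the left side is at most $\gamma$ at the root, at most $m+4\gamma\le5d\gamma$ after keeping a particle, and negative after a reversal.

*Bias.* Since $\tau$ has mean $1/h$, we have $\mathbb EZ=\mathbb E\sum_tg_tW_t$, where

$$
W_t=\int_0^1s_{(t-1,t]}\,\mathbf 1\{\text{step }t\text{ passes the acceptance test}\}\,dc .
$$

Acceptance implies $s(M(X_t)-c)>(5d+2)\gamma$. Together with (6), this forces $s\Delta_t>2\gamma$ and confines $c$ to an interval of length at most $|\Delta_t|$.

Conversely, suppose $c$ lies between the two endpoint values, more than $5d\gamma$ from $M(X_{t-1})$ and more than $(5d+4)\gamma$ from $M(X_t)$. Then (6) forces $s=\operatorname{sign}\Delta_t$, and the test passes. Hence $|W_t-\Delta_t|\le\min\{|\Delta_t|,14d\gamma\}$.

*Second moment and charge.* At an accepted leaf, (5) gives $h\ge u/2$, where $u=s(M(X_t)-c)-(5d+1)\gamma$ lies in $(\gamma,1]$. The leaf has intensity $h$, and $\mathbb E\tau^2\le2/h^2$. Integrating $2/h$ over accepted levels gives at most $4\log(1/\gamma)$. Now (2) proves the second-moment bound.

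There are at most $e(d+1)$ particles in expectation, and each has expected charge $O(d\ell/\gamma^2)$. ∎

Take $\gamma=\epsilon/(28dk)$. The bias is at most $\epsilon/2$ and the second moment is $O(L^2k)$. By (1), Algorithm 2 uses $O(L^7k^3/\epsilon^4)$ rollouts. Choosing the cheapest of the three estimators proves the upper bound in Theorem 1.

## B Extended analysis

### B.1 Two tasks with opposite gradients

**Hidden variables.** We describe tasks with hidden randomness. They can be made fully observed as follows. A step driven by a hidden uniform seed $U\in[0,1)$ outputs $(\nu,\ U+f(\nu)\bmod1)$. Here $\nu$ is uniform on a large finite set, and the table $f$ is part of the task.

For every $f$, the history determines the hidden variables, so $M$, $V_t$, and $\mu$ are unchanged. For a uniformly random $f$, these outputs are independent noise unless two executions share a value of $\nu$. That probability can be made arbitrarily small. It therefore suffices to construct two hidden-variable tasks with $\mu\ge2\epsilon$ and $\mu\le-2\epsilon$ whose transcripts are within total variation $1/4$.

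**Small cases.** Let one call draw a fair sign $\sigma$, with score $\sigma$, and a reward bit of conditional mean $1/2\pm2\epsilon\sigma$. The gradients are $\pm2\epsilon$, and each rollout contributes $O(\epsilon^2)$ KL divergence. Thus $N^*=\Omega(\epsilon^{-2})$ always.

Set $r=\lceil3L\rceil+3$. If $H<4$, or $k+K<8$, or $k/\epsilon^2<2^{15}r^3$, then $\Gamma=O(r^9)$ and this already proves the theorem. Assume that none of these holds.

**Parameters.** Define

$$
\delta=\frac{64r\epsilon}k,\qquad
J=\Big\lfloor\min\Big\{\frac1{r\delta^2},\frac{k+K}8,\frac H4\Big\}\Big\rfloor,\qquad
B=\Big\lceil\frac H{4J}\Big\rceil,\qquad T=JB,\qquad \rho=\frac k{4T}.
$$

Then $k\delta^2\le1/8$, $r\delta^2\le1/8$, $J\ge1$, $H/4\le T\le H/2$, and $\rho\le1$.

Bernstein's inequality [17] gives $|P'(0)|\le r\max_{[-1,1]}|P|$ for real polynomials of degree at most $r$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[-1,1]$, of total variation norm at most one, such that

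$$
\int P\,d\omega=P'(0)/r\qquad\text{whenever }\deg P\le r.\tag{7}
$$

Replacing $\omega$ by its odd part preserves these properties. For $|\lambda|\le1$, let $\nu_\lambda$ be the law of the sum of the points of a Poisson process with intensity $\rho(|\omega|+\lambda\omega)$. The law $\nu_{-1}$ is the reflection of $\nu_1$. For $z\sim\nu_1$,

$$
\Pr(z\ne0)\le\rho,\qquad \mathbb Ez=\rho/r,\qquad \mathbb Ez^2\le2\rho,\qquad \mathbb E|z|^3\le5\rho .\tag{8}
$$

**Task $\lambda$.** After deterministic padding, an episode has $J$ blocks. Each consists of one noise step followed by $B$ calls. Call $u$ draws a visible fair sign $\sigma_u$ with score $\sigma_u$. This is the policy $\pi_\theta(\sigma)\propto e^{\theta\sigma}$ at $\theta=0$.

A block is *enabled* if the running sum of signs has absolute value at most $4\sqrt T$ at its start and at the start of every earlier block. Its noise step draws a hidden $\zeta\sim N(0,1/J)$ and an independent hidden mark $z_u$ for each of its calls. Marks have law $\nu_\lambda$ in enabled blocks and $\nu_1$ in the others. A final noise step draws $\xi\sim N(0,1)$, and

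$$
Y=\delta\sum_uz_u\sigma_u+\sum_{\text{blocks}}\zeta+\xi,\qquad R=\mathbf 1\{Y>0\}.
$$

Up to $\lfloor K\rfloor$ of the $J+1$ noise steps are environment steps. The rest are calls with score zero.

**Lemma 3 (Sparsity and gradient gap).** *For $\lambda=\pm1$, task $\lambda$ has at most $k$ trainable calls and $K$ noisy steps in expectation, and $\lambda\mu\ge2\epsilon$.*

*Proof.* Write $z_u=\varsigma_uz_u^+$. Here the $z_u^+$ are independent with law $\nu_1$, and $\varsigma_u$ equals $\lambda$ in enabled blocks and $1$ elsewhere. Each $\varsigma_u$ depends only on signs in earlier blocks. Hence the products $\tilde\sigma_u=\varsigma_u\sigma_u$ are independent fair signs, independent of the $z_u^+$.

The contribution of future blocks therefore has the same law after every history. A call with $z_u=0$ has zero advantage, so at most $\rho T=k/4$ sign calls are trainable in expectation. Since $J+1\le(k+K)/4$, at most $k/2$ noise steps are calls. This proves the sparsity claim.

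Let $\Psi$ be the distribution function of $N(0,2)$, and set $Z_u=\delta\sum_{u'\ne u}z_{u'}^+\tilde\sigma_{u'}$. The pair $(\varsigma_u,Z_u)$ is independent of $(z_u^+,\tilde\sigma_u)$, so

$$
\mathbb E[R\sigma_u]=\tfrac12\,\mathbb E\big[\varsigma_u\big(\Psi(Z_u+\delta z_u^+)-\Psi(Z_u-\delta z_u^+)\big)\big].
$$

By Kolmogorov's inequality, the block is disabled with probability at most $1/16$. By (8), $\Pr(|Z_u|>1)\le k\delta^2/2\le1/16$. We have $0\le\Psi'\le0.283$ everywhere and $\Psi'\ge0.219$ on $[-1,1]$. Thus

$$
\lambda\,\mathbb E[\varsigma_u\Psi'(Z_u)]\ge\tfrac78(0.219)-\tfrac1{16}(0.283)>\tfrac16 .
$$

Taylor's theorem with $|\Psi'''|\le0.142$, together with (8), now gives

$$
\lambda\mu\ge T\rho\delta\Big(\frac1{6r}-\frac{\delta^2}8\Big)\ge\frac{k\delta}{32r}=2\epsilon .\qquad∎
$$

### B.2 Information in an adaptive rollout tree

Condition on the algorithm's internal randomness, and reveal $Y$ after every rollout. We may assume it makes exactly $n$ rollouts, all from nonterminal states. Its transcript consists of all sampled signs and the vector $Y\in\mathbb R^n$.

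Each execution of a block's noise step creates a *node* $v$. Let $\mathbf 1_v\in\{0,1\}^n$ indicate the rollouts whose complete paths, including inherited prefixes, pass through $v$. A *site* $u$ is a node together with one of its $B$ call positions. Let $a_u(i)$ be the sign at that position on path $i$, or zero if the path avoids the node. Let $\chi_u$ indicate that the node is enabled. Define

$$
W=Y-\delta\sum_uz_ua_u,\qquad \Sigma=\mathrm{Id}+\frac1J\sum_v\mathbf 1_v\mathbf 1_v^\top,
$$

$$
S_u=\delta\,a_u^\top\Sigma^{-1}W,\qquad C_u=\delta^2a_u^\top\Sigma^{-1}a_u .
$$

Index sites by the rollout that creates them and their position in the episode. Setting $a_u=0$ and $\chi_u=0$ for unused indices gives a fixed set of $nT$ indices.

**Lemma 4 (Few sites can be measured precisely).** *Every rollout tree satisfies*

$$
\sum_uC_u\mathbf 1\{C_u>1/r\}\le2B\delta^2n .
$$

*Proof.* On the rollouts through $v$, let $\Sigma_v$ be the identity plus the terms of $\Sigma$ from strict descendants of $v$. Set $c_v=\mathbf 1^\top\Sigma_v^{-1}\mathbf 1$.

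The matrix $\Sigma_v$ has one diagonal block per child of $v$, or one per rollout if $v$ belongs to the last episode block. For a site $u$ at $v$, the vector $a_u$ is a constant sign on each diagonal block. Since $\Sigma\succeq\Sigma_v\oplus\mathrm{Id}$, we obtain $C_u\le\delta^2c_v$.

Put $c_v'=c_v/(1+c_v/J)$. By the Sherman–Morrison formula, $c_v$ is the sum of $c'$ over the children of $v$. At a last-block node, $c_v$ is instead the number of rollouts through it. Telescoping gives $\sum_v(c_v-c_v')\le n$.

If $C_u>1/r$, then $c_v>1/(r\delta^2)\ge J$, so $c_v\le2(c_v-c_v')$. Summing over the $B$ sites at each such node proves the bound. ∎

At the remaining sites, the moment condition (7) leaves essentially only a linear signal.

**Lemma 5 (Linearization of a weak observation).** *Let $S$ be a finite sum of conditionally centered Gaussian increments whose predictable variances have a bounded sum $C$. Set $F(x)=e^{xS-x^2C/2}$. Then*

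$$
\mathbb E\Big|\int F\,d\omega-\frac Sr\Big|\le4\cdot2^{-r}+13r\,\mathbb E[C\mathbf 1\{C>1/r\}].
$$

*Proof.* Stop just before the first increment that would raise the total variance above $1/r$. Denote the stopped quantities by $S_0,C_0,F_0$. The event $\mathcal E=\{C>1/r\}$ is known at this stopping time, and the stopped and final quantities agree outside $\mathcal E$.

For complex $x$ with $|x|=2$, the exponential martingale identity gives $\mathbb E|F_0(x)|\le e^{2/r}\le2$. By Cauchy's formula, the $j$-th Taylor coefficient of $F_0$ has expected absolute value at most $2^{1-j}$. Hence (7) yields

$$
\mathbb E\Big|\int F_0\,d\omega-\frac{S_0}r\Big|\le2\cdot2^{-r}.
$$

For real $|x|\le1$, we have $\mathbb EF_0(x)^{r+1}\le e^{(r+1)/2}\le3^r$. Optional stopping and truncation at $6$ give

$$
\mathbb E|F(x)-F_0(x)|\le2\,\mathbb E[F_0(x)\mathbf 1_{\mathcal E}]\le12\Pr(\mathcal E)+2\cdot2^{-r}.
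$$

Finally, $\mathbb E|S-S_0|\le\big(\Pr(\mathcal E)\,\mathbb E[C\mathbf 1_{\mathcal E}]\big)^{1/2}$ and $\Pr(\mathcal E)\le r\,\mathbb E[C\mathbf 1_{\mathcal E}]$. Combining these bounds proves the lemma. ∎

**Proposition 3 (Indistinguishability under adaptive restarts).** *For every algorithm using $n$ rollouts, the transcript laws satisfy*

$$
\mathrm{TV}(P_1,P_{-1})\le16\epsilon\sqrt n\Big(\frac4{\sqrt T}+\frac1J\Big)+nk2^{-r}+O\Big(\frac{r^3\epsilon^2n}{kJ}\Big).
$$

*Proof.* The transcript determines the tree, the vectors $a_u$, and the indicators $\chi_u$. Multiply the successive conditional laws of all sampled variables and integrate out the $\zeta$'s. The transcript density is

$$
p_\lambda=2^{-\#\text{signs}}\;\mathbb E_z\,\varphi_\Sigma\Big(Y-\delta\sum_uz_ua_u\Big).
$$

Here $\varphi_\Sigma$ is the $N(0,\Sigma)$ density. Under $\mathbb E_z$, the marks are independent, with law $\nu_\lambda$ at enabled sites and $\nu_1$ elsewhere.

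Differentiating the Poisson series, and using $\int d\omega=0$, gives for bounded $f$

$$
\partial_\lambda\,\mathbb E_{\nu_\lambda}f(z)=\rho\int\mathbb E_{\nu_\lambda}f(z+x)\,\omega(dx).
$$

Adding $x$ to $z_u$ multiplies the Gaussian density by $F_u(x)=e^{xS_u-x^2C_u/2}$. Therefore

$$
\|\partial_\lambda p_\lambda\|_1\le\rho\,\mathbb E_\lambda\Big|\sum_u\chi_u\int F_u\,d\omega\Big|.\tag{9}
$$

Condition on $Y_1,\dots,Y_{i-1}$ and on the tree, signs, and marks of the first $i$ rollouts. By the same density factorization, $W_i$ has the conditional law of the $i$-th coordinate of $N(0,\Sigma)$ given the earlier coordinates.

Let $\Sigma=DD^\top$ be the lower-triangular Cholesky factorization. The entries of $D^{-1}W$ are then conditionally standard normal, and the entries of $D^{-1}a_u$ are predictable. So Lemma 5 applies to each pair $(S_u,C_u)$. Together with Lemma 4, it gives

$$
\sum_u\mathbb E_\lambda\Big|\int F_u\,d\omega-\frac{S_u}r\Big|\le4nT2^{-r}+26rB\delta^2n .\tag{10}
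$$

It remains to bound the linear terms. Set $G=\sum_u\chi_ua_u$. Its $i$-th entry sums the signs in the enabled blocks of path $i$. These blocks form an initial segment, so $|G_i|\le4\sqrt T+B$ regardless of how the algorithm restarts. The entries of $D^{-1}G$ are predictable and $\Sigma\succeq\mathrm{Id}$. Hence

$$
\mathbb E_\lambda\Big|\sum_u\chi_uS_u\Big|\le\delta\sqrt{\mathbb E_\lambda[G^\top\Sigma^{-1}G]}\le\delta\sqrt n\,(4\sqrt T+B).\tag{11}
$$

Insert (10) and (11) into (9), use $\mathrm{TV}(P_1,P_{-1})\le\frac12\int_{-1}^1\|\partial_\lambda p_\lambda\|_1\,d\lambda$, and substitute the values of $\rho$ and $\delta$. ∎

**Completion of Theorem 1.** By definition,

$$
J=\Omega\big(r^{-3}\min\{k^2/\epsilon^2,\ k+K,\ H\}\big).
$$

Thus $J=\Omega(k/r^3)$ and $kJ=\Omega(\Gamma/r^3)$, which give $J^2=\Omega(\Gamma/r^6)$. Also $T\ge\Gamma/4$.

Suppose $n\le c\,\Gamma/(r^6\epsilon^2)$ for a sufficiently small absolute constant $c$. The first and third terms in Proposition 3 then sum to at most $1/8$. The second is at most $(H/\epsilon)^22^{-r}\le1/8$. So the transcripts are within total variation $1/4$, while Lemma 3 gives gradients of opposite sign and magnitude at least $2\epsilon$. No algorithm with this budget succeeds on both tasks with probability $2/3$. ∎

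### B.3 Proof of Corollary 1

**Upper bound.** The trajectory-level estimator always attains $O(H/\epsilon^2)$, so assume $p<1$ and $k_p\le H$. Apply Proposition 2 with

$$
14d\gamma=(\epsilon/2\beta)^{1/(1-p)}=2^{-1/(1-p)}\,\epsilon/k_p .
$$

The bias is at most $\beta(14d\gamma)^{1-p}=\epsilon/2$. The expected number of calls with $|\Delta_t|>2\gamma$ is at most $\beta\gamma^{-p}=O_p(dk_p)$. By (1), $L^{O_p(1)}k_p^3/\epsilon^4$ rollouts suffice.

**Lower bound.** Use the tasks of App. B.1 with $K=H$, so that all noise steps are environment steps. The final Gaussian noise gives $|\Delta_u|\le\delta|z_u|$. For $p\le1$, $|z_u|^p$ is at most the number of Poisson points, whose mean is at most $\rho$. Therefore

$$
\mathbb E\sum_{\text{calls}}|\Delta_u|^p\le\frac k4\,\delta^p\le16r\,k^{1-p}\epsilon^p .
$$

For $p<1$, this is at most $\beta$ when $k=\min\{H,\ k_p/(16r)^{1/(1-p)}\}$. If this value is at least one, the lower bound of Theorem 1 gives the claim. Otherwise $k_p$ and $1/\epsilon$ are both $L^{O_p(1)}$, and the one-call bound suffices.

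For $p=1$, take $k=H$, which is admissible whenever $16r\epsilon\le1$. The one-call tasks used in the small cases satisfy the condition for every $p$, because $\beta\ge1$. ∎
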